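# POLYLOGARITHMIC COMPLEXITY OF THE GRADIENT METHOD FOR DEGENERATE CONVEX PROBLEMS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient method is usually slow near a minimum point with a singular Hessian. We determine how much can be gained, in fixed dimension, by the choice of step lengths alone. For every convex function on $\mathbb R^n$ that has a Lipschitz gradient and a minimum point, a deterministic adaptive rule reaches accuracy $\varepsilon$ in $O(\log^n(1/\varepsilon))$ steps. No growth condition is needed. In the worst case the exponent $n$ is exact for deterministic rules with bounded step lengths, even if they know all derivatives at the iterates. Near a minimum point of a $C^2$ function that becomes convex after a $C^1$ change of variables, the exponent can be replaced by $\min\{n,s+1\}$, where $s$ is the corank of the Hessian. The constants depend on the dimension and are very large.

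**Key words:** unconstrained optimization, degenerate minimum point, gradient method, adaptive step length, lower complexity bound.

**2020 Mathematics Subject Classification:** 65K05, 90C25, 90C30, 90C60.

## 1. Introduction

At a degenerate minimum point the standard numerical methods lose their usual convergence rate. Already for $f(x)=x^4$, the gradient method with a small constant step size needs a power of $1/\varepsilon$ iterations. Zadachyn [1] obtained higher-order optimality conditions as a tool for studying rates at such points. His sufficient condition gives quadratic growth across the kernel of the Hessian and growth of a single order $p$ along it. A general degenerate minimum has several orders of growth, or no finite order at all. This raises the question of what rate is possible when no condition of this kind holds.

For the gradient method the closest result is due to Davis, Drusvyatskiy and Jiang [2]. They interlace constant steps with long Polyak steps and obtain the bound $O(\log^2(1/\varepsilon))$ when the function grows with a single order along a manifold called the ravine. This covers fourth-order growth, and a short proof for convex functions with fourth-order growth is given in [3]. Nested long and short steps are used in [4] for sums of non-interacting strongly convex functions of different scales. For general smooth convex functions, long steps give dimension-free bounds that remain polynomial in $1/\varepsilon$ [5, 6]. Methods that may move in arbitrary directions need only $O(n\log(1/\varepsilon))$ evaluations [7].

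The purpose of this paper is to remove the growth assumptions and to find the exact order of complexity in fixed dimension. For smooth convex functions on $\mathbb R^n$ and deterministic rules with bounded step lengths, this order is $\log^n(1/\varepsilon)$ (Theorems 2.1 and 2.2, Corollary 2.1). The upper bound also holds locally for functions that are convex in suitable coordinates, with an exponent governed by the corank of the Hessian (Corollary 2.2). The rule has very large constants and is not proposed as a replacement for the practical rules of [2, 3].

Several ideas are borrowed. Alternating relaxation with long steps goes back to the ravine method [8]. The distance inequality for normalized steps is classical [9]. The acute-angle argument in Lemma 2.2 comes from the theory of self-contracted curves [10, 11], and is extended here to sequences with accumulating errors. The lower bound uses a resisting oracle [7] and local smoothing of a maximum of affine functions, as in [12].

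## 2. Convergence rate of the gradient method

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{2.1}$$

with a minimum point $x^*$, and the gradient method

$$x_{k+1}=x_k+r_k\,v(x_k),\qquad v(x)=-\frac{\nabla f(x)}{\|\nabla f(x)\|}. \tag{2.2}$$

If $\nabla f(x_k)=0$, we put $x_{k+1}=x_k$. A *rule* consists of a starting point and a deterministic map that assigns a real number $r_k$ to the germs of $f$ at $x_0,\dots,x_k$. Thus a rule may use all derivatives at the iterates, but it receives no other information about $f$. We regard the map as defined on all histories, extending it by zero where necessary.

The orthogonal projector onto a subspace $W$ is denoted by $P_W$. A *$\theta$-net* is a finite set of unit vectors such that every unit vector lies within distance $\theta$ of it.

We begin with the lower bound. Fix an even $C^\infty$ probability density $\chi$ supported in $[-1/2,1/2]$. For $\sigma>0$ and a convex function $F$ on $\mathbb R^m$ put

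$$\bar F(x)=\int F(x+\sigma\xi)\prod_{i=1}^m\chi(\xi_i)\,d\xi .$$

The function $\bar F$ is convex and of class $C^\infty$. Its germ at $x$ depends only on the values of $F$ in the cube with center $x$ and half-side $\sigma$.

**Lemma 2.1.** *For every $m\ge1$ there is a constant $C_m$ with the following property. Let $J\ge2$ be an integer, let $0<\tau\le1$, and put $\Gamma=(2^J/\tau)^{C_m}$. There is a $\Gamma$-Lipschitz function $F^0(x)=\sum_{i=1}^mK_i|x_i|$, with all $K_i\ge4$, such that for every $\sigma\le1/\Gamma$ and every rule with $|r_k|\le2^J$ one can find a convex $\Gamma$-Lipschitz function $F$ for which*

- *$F^0\le F\le F^0+\tau$;*
- *the iterates of the rule on $\bar F$ satisfy $\|\nabla\bar F(x_k)\|\ge1$ for all $k<J^m$.*

*Proof.* We use induction on $m$ and write $x=(y,t)\in\mathbb R^{m-1}\times\mathbb R$. The method will have to perform a bisection in $t$, and it will have to solve a new problem in $y$ before each advance in $t$. Put

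$$Q=J^m,\qquad \alpha_i=2^{J+1-i},\qquad d_i=\frac{\tau}{16^{i+1}\alpha_0}\quad(0\le i\le J),$$

$$\Delta=\frac{d_J}{Q},\qquad \mu=\frac{\Delta}{8\alpha_0},\qquad K=\frac{2^JQ\alpha_0}{\mu},\qquad \tau'=\frac{\Delta}{4K}.$$

Let $H^0$ and $\Gamma'$ be given by the lemma in dimension $m-1$, with $\tau'$ in place of $\tau$. If $m=1$, the variable $y$ is absent, all functions $H$ below are zero, and $\Gamma'=1$. The numbers $K$, $1/\mu$ and $\Gamma'$ are bounded by powers of $2^J/\tau$ with exponents depending only on $m$. Hence $C_m$ can be chosen so that $\Gamma\ge K\Gamma'+\alpha_0+1/\mu$. In particular, $\sigma\le\min\{\mu,1/\Gamma'\}$.

We construct functions

$$F_i(y,t)=\max_{0\le l\le i}\{KH_l(y)+V_l(t)\},\qquad V_l(t)=b_l+\alpha_l|t-c_l|,$$

where $H_l$ is convex and $\Gamma'$-Lipschitz, and $H^0\le H_l\le H^0+\tau'$. Start with $H_0=H^0$ and $b_0=c_0=0$, and put $F^0=F_0$. We shall maintain the property

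$$V_i(t)=\max_{l\le i}V_l(t)\quad\text{for }|t-c_i|\le8d_i. \tag{2.3}$$

Run the rule on $\bar F_i$, and let $k_i$ be the first index $k<Q$ such that

$$|t_k-c_i|\le(7-k/Q)\,d_i. \tag{2.4}$$

If there is no such index, stop and put $F=F_i$. Otherwise we shall define $F_{i+1}$ so that $k_{i+1}\ge k_i+J^{m-1}$ whenever $k_{i+1}$ exists. Then $k_i\ge iJ^{m-1}$, so the construction stops at some $i\le J$.

Write $k=k_i$. By symmetry we may assume $t_k\ge c_i$. Put

$$\varrho=\Big(7-\frac{k-1/2}{Q}\Big)d_i,\qquad c_{i+1}=c_i-d_i,\qquad b_{i+1}=b_i+\alpha_{i+1}(\varrho-d_i).$$

Then $6d_i\le\varrho\le7.5d_i$ and

$$V_{i+1}(t)-V_i(t)=\alpha_{i+1}\big(\varrho-d_i+|t-c_{i+1}|-2|t-c_i|\big)\le\alpha_{i+1}(\varrho-|t-c_i|), \tag{2.5}$$

with equality for $t\ge c_i$. If $|t-c_{i+1}|\le8d_{i+1}$, then $|t-c_i|\le3d_i/2$ and the difference in (2.5) is positive. This proves (2.3) for $i+1$.

By the choice of $k$, we have $|t_l-c_i|\ge\varrho+d_i/(2Q)$ for $l<k$, and $|t_k-c_i|\le\varrho-d_i/(2Q)$. Therefore (2.3) and (2.5) give

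$$V_{i+1}(t_l)\le V_i(t_l)-\Delta\quad(l<k),\qquad V_{i+1}(t_k)\ge\max_{l\le i}V_l(t_k)+\Delta .$$

A difference of two functions $V_l$ changes by at most $\Delta/2$ when $t$ changes by $2\mu$. Two functions $KH_l$ differ by at most $\Delta/4$. So every admissible choice of $H_{i+1}$ has two consequences.

- The germs of $\bar F_{i+1}$ and $\bar F_i$ agree at $x_0,\dots,x_{k-1}$. Hence $x_0,\dots,x_k$ are unchanged.
- Near each point of the slab $|t-t_k|\le\mu$ we have $\bar F_{i+1}=K\bar H_{i+1}(y)+\tilde V(t)$, where $\tilde V(t)=b_{i+1}+\alpha_{i+1}(t-c_{i+1})$.

Let $m\ge2$. For a given $H$, continue the rule from $x_k$ on the function $K\bar H(y)+\tilde V(t)$, keeping the earlier history. The $y$-component of each step is parallel to $\nabla\bar H$, has length at most $2^J$, and is determined by the germs of $\bar H$ already seen. This defines a rule in $\mathbb R^{m-1}$. Take for $H_{i+1}$ the function that the induction hypothesis provides for this rule.

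Each of the next $J^{m-1}$ steps then changes $t$ by at most $2^J\alpha_0/K=\mu/Q$. Thus $x_k,\dots,x_{k+J^{m-1}-1}$ lie in the slab and are the true iterates on $\bar F_{i+1}$. For $m=1$ this assertion concerns only $x_k$ and is trivial.

These iterates satisfy $|t-c_{i+1}|\ge d_i-\mu>7d_{i+1}$, and the earlier ones satisfy $|t-c_{i+1}|\ge5d_i$. Hence $k_{i+1}\ge k_i+J^{m-1}$, as required.

Let the construction stop at stage $i$. Then $|t_k-c_i|>6d_i$ for all $k<Q$. For $|t-c_i|\ge d_i$, property (2.3) gives

$$F(y,t)-F(y,c_i)\ge\alpha_i|t-c_i|-\Delta/4\ge|t-c_i| .$$

By convexity, $\operatorname{sign}(t-c_i)\,\partial_tF\ge1$ almost everywhere in this region. Averaging yields $|\partial_t\bar F(x_k)|\ge1$ for $k<Q$. Finally, $F$ is $\Gamma$-Lipschitz, and (2.5) gives

$$0\le F-F^0\le\Delta/4+7.5\sum_{l<J}\alpha_{l+1}d_l\le\tau. \qquad\square$$

**Theorem 2.1** *(necessary number of steps). For every $n$ there is a constant $C$ with the following property. For every integer $J\ge2$ and every rule with $x_0=0$ and $|r_k|\le2^J$, there is a convex function $f\in C^\infty(\mathbb R^n)$ with a $1$-Lipschitz gradient and a minimum point in the unit ball such that*

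$$f(x_k)-\min f\ge2^{-CJ}\quad\text{for all }k<J^n. \tag{2.6}$$

*Proof.* In Lemma 2.1 take $m=n$, $\tau=1$ and $\sigma=1/(\Gamma\sqrt n)$. For every $\Gamma$-Lipschitz function $F$, the gradient of $\bar F$ is Lipschitz with the constant $L=C'\Gamma/\sigma$, where $C'$ depends only on $n$. Apply the lemma to the rule that first divides all germs by $L$, and put $f=\bar F/L$.

We have $\bar F\ge F\ge F^0$ and $\bar F(0)\le2$. Hence $f$ attains its minimum, and it does so in the unit ball. For $k<J^n$,

$$f(x_k)-\min f\ge\tfrac12\|\nabla f(x_k)\|^2\ge\frac1{2L^2}.$$

Since $L=C'\sqrt n\,2^{2C_nJ}$, this proves (2.6). $\square$

We turn to the upper bound. Every step (2.2) and every point $z$ satisfy

$$\|x_{k+1}-z\|^2=\|x_k-z\|^2+r_k^2-2r_k\langle v(x_k),z-x_k\rangle. \tag{2.7}$$

If $f$ is convex and $f(z)\le f(x_k)$, the last inner product is nonnegative. The next lemma shows that this limits the large-scale motion of the iterates, although the values $f(x_k)$ need not decrease.

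**Lemma 2.2.** *For every $n$ there is a constant $A\ge1$ with the following property. Suppose that a finite sequence $x_k\in\mathbb R^n$, real numbers $f_k$ and weights $\omega_k\ge0$ satisfy*

$$\|x_{k+1}-x_l\|^2\le\|x_k-x_l\|^2+\omega_k\quad\text{whenever }f_l\le f_k. \tag{2.8}$$

*Divide its steps into $T$ consecutive rounds, each of total weight at most $b^2$, where $b>0$. Then the sum of the diameters of the rounds, endpoints included, is at most $A(\operatorname{diam}\{x_k\}+Tb)$.*

*Proof.* By scaling, let $b=1$. Denote the endpoints of the rounds by $a_0,\dots,a_T$. For $i<j$ let $z_{ij}$ be a point with the least value $f_k$ in the part of the sequence from $a_i$ to $a_j$. Summing (2.8), we obtain

$$\|a_l-z_{ij}\|^2\le\|a_i-z_{ij}\|^2+(l-i)\quad(i\le l\le j),\qquad \|a_j-z_{ij}\|^2\le j-i. \tag{2.9}$$

In the same way, every point of this part lies within $\|a_i-z_{ij}\|+\sqrt{j-i}$ of $z_{ij}$. Its diameter therefore satisfies

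$$\operatorname{diam}[i,j]\le2\|a_j-a_i\|+4\sqrt{j-i}. \tag{2.10}$$

So it is enough to estimate $\Lambda(0,T)$, where $\Lambda(i,j)=\sum_{t=i}^{j-1}\|a_{t+1}-a_t\|$.

Put $B=2(n+1)$. Call an interval $[i,j]$, $i<j$, *slow* if $\|a_j-a_i\|\le B\sqrt{j-i}$. Scan an interval $[p,p']$ from left to right as follows. At an index $t<p'$, if some $[t,j]$ with $j\le p'$ is slow, jump to $j$. Otherwise call $t$ *free* and pass to $t+1$. This divides $[p,p']$ into slow intervals and free rounds. We claim that

$$\sum_{t\text{ free}}\|a_{t+1}-a_t\|\le C\operatorname{diam}[p,p'], \tag{2.11}$$

where $C\ge1$ depends only on $n$.

Let $t$ be free, and put $u_j=(a_j-a_t)/\|a_j-a_t\|$ for $t<j\le p'$. For $t<i\le j$, the first inequality in (2.9) gives

$$2\langle a_i-a_t,z_{tj}-a_t\rangle\ge\|a_i-a_t\|^2-(i-t)\ge0.$$

The second gives $\|z_{tj}-a_j\|\le\|a_j-a_t\|/B$. Hence $\langle u_i,u_j\rangle\ge-1/B$.

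Let $g$ be the point of least norm in the convex hull of the vectors $u_j$. It is a convex combination of at most $n+1$ of them, so $\|g\|^2\ge1/(n+1)-1/B=1/B$. Also $\langle g,u_j\rangle\ge\|g\|^2$ for all $j$.

Fix a $1/(2\sqrt B)$-net $\Xi$, and choose $\xi_t\in\Xi$ nearest to $g/\|g\|$. Then

$$\langle\xi_t,a_j-a_t\rangle\ge\frac{\|a_j-a_t\|}{2\sqrt B}\ge\frac{\|a_{t+1}-a_t\|}{6\sqrt B}\qquad(t<j\le p'),$$

where the last inequality uses (2.10) and $B\ge4$. For the free indices with the same $\xi_t$ these inequalities telescope, if $j$ is taken to be the next such index, or $p'$ for the last one. This proves (2.11) with $C=6\sqrt B\,|\Xi|$.

Let $\varphi_l$ be the largest ratio $\Lambda(i,j)/(j-i)$ over slow intervals with $j-i\le2^l$, or zero if there are none. Clearly $\varphi_0\le B$. By (2.10), a slow interval with $2^l<j-i\le2^{l+1}$ has diameter at most $3B\sqrt{j-i}$. Split it into two intervals of at most $2^l$ rounds and scan both. By (2.11),

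$$\Lambda(i,j)\le6BC\sqrt{j-i}+\varphi_l(j-i).$$

Thus $\varphi_{l+1}\le\varphi_l+6BC\,2^{-l/2}$, and all $\varphi_l$ are at most $22BC$. A scan of $[0,T]$ now gives $\Lambda(0,T)\le C\operatorname{diam}\{x_k\}+22BCT$. By (2.10) we may take $A=50BC$. $\square$

We now define the rule. Fix $1\le q\le n$ and $\kappa\ge1$. Put $\ell_0=1$. For $j=1,\dots,q$ in turn, put $\theta_j=1/(64\ell_{j-1})$, choose a $\theta_j/8$-net $\mathcal N_j$ with $N_j$ elements, and put

$$\gamma_j=\frac{\theta_j^2}{10^6\kappa},\qquad M_j=8A\sqrt{N_j},\qquad \ell_j=\frac{2N_j(1+M_j\ell_{j-1})}{\gamma_j}.$$

Let $\eta_j=1/(16\ell_j)$. Then $\eta_j\le\theta_j$ and $\eta_{j-1}=4\theta_j$ for $j\ge1$.

Next put $\beta_0=0$ and $\beta_j=3N_j/(\gamma_j^2T)$, where the integer $T$ is so large that, for all $j\ge1$,

$$\beta_{j-1}M_j^2\le1,\qquad \beta_j\le\frac1{128},\qquad \frac{M_j}{\gamma_jT}\le\frac{\theta_j}{256}. \tag{2.12}$$

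Finally, choose $\delta>0$ so small that, for all $j\ge1$,

$$4\delta\ell_j\le(\gamma_jT)^{-2},\qquad \delta\le\theta_j^2/512. \tag{2.13}$$

All these constants depend only on $n$, $q$ and $\kappa$.

For an integer $J\ge1$ define procedures $S_j(D)$, which start at the current iterate. The procedure $S_0(D)$ makes no step.

> **Procedure $S_j(D)$, $j\ge1$.** Perform the *phases* $i=0,1,\dots,J$. In phase $i$ put $d=2^{-i}D$ and $r=d/(\gamma_jT)$, and perform $T$ *rounds*. In one round do the following for each $w\in\mathcal N_j$:
>
> 1. Run $S_{j-1}(M_jr)$. Interrupt it at its first iterate $x$, if there is one, with $|\langle v(x),w\rangle|\ge\theta_j$. Its initial and final iterates are also tested.
> 2. Make one step (2.2) of length $r$.

An interruption ends all calls nested inside the interrupted call. If several tests hold at the same iterate, the outermost has priority. The rule uses only the directions of the gradients at the iterates.

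**Theorem 2.2** *(sufficient number of steps). Let $E\subset\mathbb R^n$ be a subspace of dimension $s$. Put $P^\perp=I-P_E$ and $q=\min\{n,s+1\}$. Let $\kappa\ge1$, and choose the constants as above. Suppose that $x^*$ minimizes $f$ on the ball $U=\{x:\|x-x^*\|\le2R\}$ and that $\nabla f$ is $L$-Lipschitz on $U$. Suppose also that, for all $x,z\in U$ with $f(z)\le f(x)$,*

$$\langle\nabla f(x),x-z\rangle\ge-\delta\,\|\nabla f(x)\|\,\|x-z\|, \tag{2.14}$$

*and, if $s<n$,*

$$\langle\nabla f(x),x-z\rangle\ge\frac L\kappa\big(\|P^\perp(x-z)\|^2-\delta\|x-z\|^2\big). \tag{2.15}$$

*If $\|x_0-x^*\|\le R$, then $S_q(3R)$ makes at most $C(J+1)^q$ steps, where $C$ depends only on $n$ and $\kappa$. All steps have length at most $R$, all iterates lie in $U$, and*

$$\min_k\|\nabla f(x_k)\|\le6LR\,2^{-J}. \tag{2.16}$$

*Proof.* The number $\nu_j$ of steps in a call of $S_j$ satisfies $\nu_j\le(J+1)TN_j(\nu_{j-1}+1)$, which gives the stated count. By (2.12), every nested call has $D\le3R$, and every step has length at most $R$.

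The part of a call of $S_j$ that begins with a phase of scale $d$ satisfies

$$\sum r_k\le\ell_jd,\qquad \sum r_k^2\le\beta_jd^2. \tag{2.17}$$

Indeed, by induction on $j$ and (2.12), that phase contributes at most $TN_j(1+M_j\ell_{j-1})r$ to the first sum and at most $2TN_jr^2$ to the second. The bounds for the later phases decrease geometrically. From (2.12), (2.13) and (2.17) we obtain, for the same part,

$$\sum\omega_k\le d^2/64,\qquad\text{where }\omega_k=r_k^2+4\delta d\,r_k. \tag{2.18}$$

Apply (2.7) and (2.14) with $z=x^*$, and (2.18) with $d=3R$. Induction on $k$ gives $\|x_k-x^*\|^2\le R^2+9R^2/64$. So all iterates lie in $U$, and within $3R$ of $x_0$.

Assume that (2.16) is false. Say that a call is *uninterrupted* if no test of an enclosing call holds at any of its iterates. We prove the following statement by induction on $j=0,\dots,q$.

> $(H_j)$ Let $W\subset E$ be a subspace of dimension $q-j$. If $\|P_Wv(x)\|\le\eta_j$ at all iterates of an uninterrupted call of $S_j(D)$, then some iterate of this call is farther than $D$ from its initial point.

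Statement $(H_q)$ with $W=\{0\}$ contradicts the preceding paragraph, so it proves the theorem.

For $j=0$ such a subspace exists only if $W=E=\mathbb R^n$. Then $\|P_Wv\|=1>\eta_0$, so $(H_0)$ holds vacuously.

Let $j\ge1$, assume $(H_{j-1})$, and consider a call that violates $(H_j)$. Write $\theta=\theta_j$ and $\gamma=\gamma_j$. Let $y_i$ be the initial point of phase $i$, and let $d=2^{-i}D$. We shall prove, for $i=0,\dots,J$, that

$$\text{all iterates of the call from }y_i\text{ onward lie within }d\text{ of }y_i. \tag{2.19}$$

For $i=0$ this is our assumption.

*Step 1. Property (2.19) bounds the gradient.* Suppose that $\|\nabla f(y_i)\|>2Ld$. Then $\langle v(x),v(y_i)\rangle\ge1/2$ at all iterates of the phase. The steps of the phase have total length at least $Tr=d/\gamma>2d$, which contradicts (2.19). Hence

$$\|\nabla f(y_i)\|\le2Ld,\qquad \|\nabla f(x)\|\le3Ld\ \text{ throughout phase }i. \tag{2.20}$$

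For $i=J$ this gives (2.16), contrary to our assumption. It remains to pass from $i$ to $i+1$ in (2.19).

*Step 2. Choice of a target.* Let $z$ be an iterate with the least value of $f$ in the part of the call from $y_i$ onward. All distances in this part are at most $2d$. By (2.7) and (2.14), it satisfies (2.8) with the weights (2.18).

If some iterate of phase $i$ lies within $d/8$ of $z$, then all later iterates of the call lie within $\sqrt2\,d/8<d/4$ of $z$. They therefore lie within $d/2$ of $y_{i+1}$, which is (2.19) for $i+1$. So we may suppose that

$$\|z-x\|>d/8\quad\text{at all iterates }x\text{ of phase }i, \tag{2.21}$$

and derive a contradiction.

*Step 3. At least half of the rounds are short.* Call a round *short* if its diameter is at most $\rho=M_jr$. By (2.12), (2.13) and (2.17), the weight of a round is at most $2N_jr^2+r^2\le b^2$, where $b=2\sqrt{N_j}\,r$. Note that $\rho=4Ab$. By Lemma 2.2, the number of rounds of phase $i$ that are not short is at most

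$$\frac{A(2d+Tb)}{\rho}=\frac d{2b}+\frac T4\le\frac T2 .$$

*Step 4. Every short round makes progress.* We show that a short round contains a step of length $r$ from a point $x$ with

$$\langle v(x),z-x\rangle\ge2\gamma d. \tag{2.22}$$

Put $u(x)=(z-x)/\|z-x\|$, and let $u$ be this vector at the initial point of the round. By (2.21) and (2.12), throughout the round

$$\|u(x)-u\|\le16\rho/d\le\theta/16 .$$

Suppose first that $\|P^\perp u\|\ge\theta/8$. Then $s<n$ and $\|P^\perp u(x)\|\ge\theta/16$. By (2.15), (2.13), (2.20) and (2.21), every iterate of the round satisfies

$$\langle v(x),z-x\rangle\ge\frac1{3Ld}\cdot\frac L\kappa\cdot\frac{\theta^2}{512}\cdot\frac{d^2}{64}\ge2\gamma d .$$

Suppose now that $\|P^\perp u\|<\theta/8$. Up to sign, the vector from the initial point of the round to $z$ is a sum of steps made from $y_i$ onward. Hence (2.17) and (2.21) give

$$\|P_Wu\|\le\frac{\eta_j\ell_jd}{d/8}=\frac12 .$$

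The vector $e=u-P_Wu-P^\perp u$ lies in $E$, is orthogonal to $W$, and has norm at least $3/4$. So $W'=W\oplus\mathbb Re$ is a subspace of $E$ of dimension $q-j+1$.

Choose $w\in\mathcal N_j$ with $\|w-u\|\le\theta/8$, and consider the call of $S_{j-1}(\rho)$ made for $w$ in this round. Assume that $|\langle v,w\rangle|<\theta$ at all its iterates. Then it is uninterrupted, and at all its iterates

$$|\langle v,e\rangle|\le\theta+\frac\theta8+\eta_j+\frac\theta8\le\frac{9\theta}4,\qquad \|P_{W'}v\|\le\eta_j+3\theta\le\eta_{j-1}.$$

By $(H_{j-1})$ this call moves farther than $\rho$, which is impossible in a short round.

Therefore the call is interrupted at a point $x$ with $|\langle v(x),w\rangle|\ge\theta$, and a step of length $r$ is made from $x$. At this point $|\langle v(x),u(x)\rangle|>\theta/2$. By (2.14) this inner product is at least $-\delta$, so it is positive. Thus $\langle v(x),z-x\rangle\ge\theta d/16\ge2\gamma d$, and (2.22) holds in both cases.

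*Step 5. Summation.* Sum (2.7) over phase $i$. We have $\|y_i-z\|\le d$, and at least $T/2$ steps of length $r$ satisfy (2.22). By (2.18),

$$0\le\|y_{i+1}-z\|^2\le d^2+\frac{d^2}{64}-\frac T2\cdot2r\cdot2\gamma d=-\frac{63}{64}\,d^2 .$$

This contradiction excludes (2.21). Hence (2.19) holds for all $i$, and $(H_j)$ follows from Step 1. $\square$

**Corollary 2.1** *(convex problems). Fix $n$.*

*(a) Consider convex functions on $\mathbb R^n$ with a $1$-Lipschitz gradient and a minimum point within distance $1$ of $x_0$, and deterministic rules whose step lengths are bounded by a fixed number $B\ge1$. The least worst-case number of steps needed to reach $f(x_k)-\min f\le\varepsilon$ is $\Theta(\log^n(1/\varepsilon))$ as $\varepsilon\to0$.*

*(b) There are a single rule and a constant $c>0$, both depending only on $n$, such that every convex function with a Lipschitz gradient and a minimum point satisfies*

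$$\min_{k\le K}f(x_k)-\min f=O\big(\exp(-cK^{1/n})\big).$$

*Proof.* A convex function satisfies (2.14), so Theorem 2.2 applies with $E=\mathbb R^n$ and $\kappa=1$. At the iterate given by (2.16), convexity yields $f(x_k)-\min f\le12LR^22^{-J}$. Together with Theorem 2.1 this proves (a).

For (b), run $S_n(3\cdot2^l)$ with $J=2^l$ for $l=1,2,\dots$, each call continuing from the last iterate. By (2.7), (2.12) and (2.17), the squared distance to $x^*$ at the start of call $l$ is at most $\|x_0-x^*\|^2+3\cdot4^l/128$. So Theorem 2.2 applies with $R=2^l$ for all large $l$. After $O(2^{ln})$ steps the least error is at most $12L\,4^l2^{-2^l}$. $\square$

**Corollary 2.2** *(degenerate local minima). Let $f$ be of class $C^2$ near a local minimum point $x^*$. Put $s=\dim\operatorname{Ker}f^{(2)}(x^*)$ and $q=\min\{n,s+1\}$. Suppose that $f=h\circ\Phi$ near $x^*$, where $\Phi$ is a $C^1$ diffeomorphism onto an open convex set and $h$ is convex.*

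*Then there are $\kappa$ and $R>0$ such that, from every $x_0$ with $\|x_0-x^*\|\le R$, the procedure $S_q(3R)$ with a suitable $J$ reaches $f(x_k)-f(x^*)\le\varepsilon$ in $O(\log^q(1/\varepsilon))$ steps. If, in addition,*

$$f(x)-f(x^*)\ge m_0\|x-x^*\|^p \tag{2.23}$$

*near $x^*$ for some $m_0,p>0$, then the same bound holds for reaching $\|x_k-x^*\|\le\varepsilon$. The representation $f=h\circ\Phi$ always exists if $f\in C^\infty$, $s=1$ and (2.23) holds.*

*Proof.* Take $E=\operatorname{Ker}f^{(2)}(x^*)$. If $s<n$, let $\lambda$ be the least positive eigenvalue of the Hessian, and put $L=2\|f^{(2)}(x^*)\|$ and $\kappa=2L/\lambda$. If $s=n$, put $L=\kappa=1$. This fixes $\delta$, and $\nabla f$ is $L$-Lipschitz on $U$ for small $R$.

Let $x,z\in U$ and $f(z)\le f(x)$. Below, $o(1)$ tends to zero with $R$, uniformly in $x$ and $z$. Taylor's formula gives

$$\langle\nabla f(x),x-z\rangle\ge\frac\lambda2\|P^\perp(x-z)\|^2-o(1)\|x-z\|^2$$

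when $s<n$. This implies (2.15) for small $R$.

Put $g=\nabla h(\Phi(x))$. Then $\nabla f(x)=\Phi'(x)^Tg$, so $\|g\|\le C\|\nabla f(x)\|$. Convexity of $h$ gives

$$0\le f(x)-f(z)\le\langle g,\Phi(x)-\Phi(z)\rangle\le\langle\nabla f(x),x-z\rangle+o(1)\|\nabla f(x)\|\,\|x-z\| .$$

This implies (2.14) for small $R$. With $z=x^*$ it also gives $f(x)-f(x^*)\le4R\|\nabla f(x)\|$. Both complexity bounds now follow from (2.16).

For the last assertion we use the splitting lemma [13]. At a smooth stationary point whose Hessian is positive semidefinite of corank one, there are smooth local coordinates in which

$$f=f(x^*)+y_1^2+\dots+y_{n-1}^2+\psi(y_n).$$

By (2.23), the function $\psi$ has a first nonzero Taylor term, which has even degree and a positive coefficient. Hence $\psi$ is convex near zero. $\square$

The exponent in Theorem 2.2 cannot be made smaller than $s$. To see this, take the function of Theorem 2.1 in $s$ variables and add half the squared norm of the other $n-s$ variables. Conditions (2.14) and (2.15) hold with $L=1$ and $\kappa=2$, and a run started at zero never changes the added variables.

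Two examples show how these results relate to the optimality conditions of [1].

**Example 2.1.** The function

$$f(x)=x_1^2+x_1x_2^2+x_2^4=\big(x_1+\tfrac12x_2^2\big)^2+\tfrac34x_2^4$$

from [1] satisfies the fourth-order sufficient condition of that paper. It is not convex near the origin, but it is convex in the coordinates $(x_1+x_2^2/2,\,x_2)$. Corollary 2.2 gives $O(\log^2(1/\varepsilon))$ steps, the same order as in [2].

**Example 2.2.** For $n\ge3$ consider

$$f(x)=(x_1-x_2^2)^2+(x_2-x_3^2)^4+x_3^{10}+\sum_{i=4}^nx_i^2 .$$

The origin is a strict minimum point, and $s=2$. The function is not even quasiconvex near it: its value at the points $(t^4,t^2,\pm t,0,\dots,0)$ is $t^{10}$, while its value at their midpoint is $t^8$.

The sufficient condition of [1] fails for every $p$. For $p=4$ its form vanishes on the $x_3$-axis. For $p>4$ it would require the fourth derivative to vanish on the kernel, which is false. On the surface $x_1=x_2^2$, $x_4=\dots=x_n=0$, the order of growth varies between $4$ and $10$, so there is no single order as in [2].

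However, $f$ is convex in the coordinates $(x_1-x_2^2,\,x_2-x_3^2,\,x_3,\dots,x_n)$. By Corollary 2.2, the gradient method started near the origin reaches $\|x_k\|\le\varepsilon$ in $O(\log^3(1/\varepsilon))$ steps. The exponent does not depend on $n$.

## 3. Conclusion

For smooth convex problems in fixed dimension, degeneracy of the minimum does not force the gradient method to use a power of $1/\varepsilon$ steps. Step lengths computed from gradient directions give the bound $O(\log^n(1/\varepsilon))$. For deterministic rules with bounded steps, knowledge of higher derivatives at the iterates cannot improve this order in the worst case. For local minima that are convex in suitable coordinates, the exponent is at most the corank plus one, whatever the orders of growth.

The constants obtained here are far too large for computation, and their true dependence on $n$ remains open. The lower bound does not cover randomized rules or arbitrarily long steps. It is also open whether a polylogarithmic bound holds at every isolated minimum of an analytic function.
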